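# From Safe Stopping to Safe Tracking: State and Input Constrained Control of Uncertain Euler-Lagrange Systems without Gravity Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tracking for uncertain, fully actuated Euler-Lagrange (E-L) systems under position, velocity and torque constraints, when the actuators may be too weak to hold the system against gravity. The state is measured exactly, inertia and smoothness bounds are known, and the reference itself lies strictly within the limits. Suppose that some policy stops the plant safely from near a path-connected, velocity-symmetric set of states. We convert it, without a model or optimization, into a policy that safely and asymptotically tracks any such reference starting in that set. The extra torque is twice the bound on disturbance and friction, plus an arbitrarily small margin, and the factor two cannot be reduced in general. A saturated brake then yields a closed-form feasibility condition. Without disturbance and friction, this condition is sharp in the worst case over plants with given inertia bounds and a given modulus of continuity of the potential energy.

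## I. Introduction

A mechanical system operates with limited travel, speed and torque. Before a controller is designed, one would like to know whether the task is possible within these limits, and how much torque is lost by not knowing the plant.

State constraints are commonly enforced by barrier Lyapunov functions [2] or control barrier functions [3]. Funnel and tube controllers need little model information, and they tolerate saturation if the input bound is large enough [4], [5]. Other designs accept tighter saturation by relaxing the error bounds online [6], [7]. Sufficient input levels are compared with the true threshold of a scalar plant in [8].

For uncertain E-L systems, Ghosh and Bhasin [1] ask for verifiable conditions under which a feasible policy exists. They propose an optimization-free controller and a condition that is affine in the three limits. That condition comes from bounding every term of the dynamics. As is usual in bounded-torque robot control [9], the actuators must therefore dominate gravity.

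For classes described only by force bounds, such domination is necessary [10]. Gravity, however, has a potential, and a weak actuator can overcome it by swinging. Energy control does this for a known pendulum [11]. Recurrence gives controllability with small inputs for known conservative systems [12], but it does not supply a safe policy for an unknown plant.

The contribution of this paper is a feasibility theory that does not require gravity domination. It assumes full actuation, exact state measurement, known inertia and smoothness bounds, and a strictly admissible reference.

1. For any family of plants, tracking is reduced to stopping from a path-connected, velocity-symmetric set. The cost is twice the bound on disturbance and friction (Theorem 1).
2. A closed-form condition relates the three limits. It is sharp in the worst case for known frictionless plants, and also for unknown ones if there is no disturbance (Theorem 2).
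3. The cost in Theorem 1 is optimal. Not knowing which of two plants is present can raise the required torque from about $\bar d$ to about $3\bar d$, where $\bar d$ is the disturbance bound (Theorem 3).

The controller lets the plant fall under a brake and records the fall. It then retraces the record to a slightly different endpoint, and repeats.

Several ingredients are classical. That a damped fall run backwards is a swing-up is folklore, and reversed recordings are used for learning in [13]. The ability to return underlies safe exploration in [14], and a local-to-global controllability principle is proved in [15]. The tracking law follows [16], [17], and the final time scaling follows [18]. Related limits on safe adaptation are studied in [19]. To our knowledge, the reduction, its optimal cost and the closed-form condition are new.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm. Distances between states use $|(q,v)|=\max\{\|q\|,\|v\|\}$. Velocity reversal is $J(q,v)=(q,-v)$. Differential relations hold almost everywhere.

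## II. Problem Formulation

The plant is

$$M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d,\qquad q\in\mathbb R^n. \tag{1}$$

Here $G_r=\nabla P$ for a potential energy $P$, and $d$ is measurable with $\|d(t)\|\le\bar d$. The limits are as follows.

**State Constraint:** $\|q(t)\|<\bar Q$ and $\|\dot q(t)\|<\bar{\mathcal V}$ for all $t\ge0$.

**Input Constraint:** $\|\tau(t)\|\le\bar\tau$ for all $t\ge0$.

Write $X_\sigma=\{(q,v):\|q\|\le\bar Q-\sigma,\ \|v\|\le\bar{\mathcal V}-\sigma\}$. The plant is an unknown member of a family $\mathcal P$. All members have the following properties on $X_0$, with common known constants.

**Property 1.** $M$ is symmetric and $C^1$, and $mI\preceq M(q)\preceq\bar mI$ with $m>0$.

**Property 2.** $V_m(q,v)$ is linear in $v$, and $\dot M-2V_m$ is skew-symmetric.

**Property 3.** $M$, $V_m$ and $G_r$ are $L$-Lipschitz, and $\|V_m\|,\|G_r\|\le L$. The friction is Lipschitz, with $v^TF_d(v)\ge0$ and $\|F_d(v)\|\le\bar f$.

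No parameterization is assumed. Put

$$\Phi(q,v,a)=M(q)a+V_m(q,v)v+G_r(q),\qquad \bar w=\bar d+\bar f.$$

On $X_0$, equation (1) reads $\Phi(q,\dot q,\ddot q)=\tau+w$ with $\|w\|\le\bar w$. Property 2 gives the symmetry

$$\Phi(q,-v,a)=\Phi(q,v,a). \tag{2}$$

A curve $p$ with Lipschitz derivative is *$\sigma$-admissible* for a plant if

$$(p,\dot p)\in X_\sigma,\qquad \|\Phi(p,\dot p,\ddot p)\|\le\bar\tau-\bar w-\sigma .$$

A *policy* is a causal state feedback, possibly with memory, under which closed-loop solutions exist and are unique.

Let $\mathcal S$ be a set of initial states and $q_d$ a reference. The tracking problem is **feasible** if there are $\sigma>0$ and one policy with $\|\tau\|\le\bar\tau$ such that

$$(q,\dot q)\in X_\sigma\ \text{ for all }t\ge0,\qquad q-q_d\to0,\qquad \dot q-\dot q_d\to0 .$$

This must hold for every plant in $\mathcal P$, every disturbance, and every initial state within distance $\sigma$ of $\mathcal S$.

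The family is **stoppable with torque $b$** if there is $\sigma>0$ with the following property. For each $h>0$, some policy with $\|\tau\|\le b$ keeps the state in $X_\sigma$ up to a finite time $T\ge1$ at which $\|\dot q(T)\|\le h$. Again, this must hold for all plants, disturbances and initial states within $\sigma$ of $\mathcal S$. The plant need only be slow at the single instant $T$.

## III. Proposed Methodology

**Assumption 1.** The set $\mathcal S$ is known and path-connected, $J\mathcal S=\mathcal S$, and $(q_d(0),\dot q_d(0))\in\mathcal S$.

**Assumption 2.** For some $\sigma>0$, the reference is $\sigma$-admissible for every plant in $\mathcal P$.

*Remark 1.* Assumption 2 concerns only the torque along the reference. For a set-point at an unstable equilibrium that torque is zero, however large gravity is elsewhere.

The design uses the constants

$$A=\frac{\bar\tau+L\bar{\mathcal V}+L}{m},\qquad \Lambda=1+\bar m+L(A+\bar{\mathcal V}+2),\qquad C=8\sqrt{\bar m/m}.$$

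Admissible curves satisfy $\|\ddot p\|\le A$. For states in $X_0$ and $\|a\|\le A$, Properties 1 and 3 give

$$\|\Phi(q,v,a)-\Phi(q',v',a')\|\le\Lambda\max\{\|q-q'\|,\|v-v'\|,\|a-a'\|\}. \tag{3}$$

### A. Input Constraint Satisfaction Using Saturated Feedback

To follow a curve $p$, define $e=q-p$ and $r=\dot e+e$, and apply

$$\tau=-\bar\tau\,\frac{r}{\max\{\|r\|,\lambda(t)\}}, \tag{4}$$

where $\lambda$ is positive and continuous. This law always satisfies the input constraint.

**Lemma 1.** Let $p$ be $\sigma$-admissible on an interval starting at $t_0$. Suppose that $h\le\sigma/(8\Lambda C)$, $\lambda\le h$, and $|(e,\dot e)(t_0)|\le2h$. Then $|(e,\dot e)|\le Ch$ on the whole interval. If the interval is unbounded and $\lambda\to0$, then $(e,\dot e)\to0$.

*Proof.* The error obeys

$$M\dot r+V_mr=\tau+w-\Phi(p,\dot p,\ddot p)+\rho,$$

$$\rho=\Phi(p,\dot p,\ddot p)-\Phi(q,\dot q,\ddot p)+M\dot e+V_mr .$$

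As long as $|(e,\dot e)|\le2Ch$, the state is in $X_0$, and (3) gives $\|\rho\|\le2\Lambda|(e,\dot e)|\le\sigma/2$. For $W=\frac12r^TMr$, Property 2 then yields

$$\dot W\le-\tfrac\sigma2\|r\|\qquad\text{whenever }\|r\|\ge\lambda . \tag{5}$$

Since $\|r(t_0)\|\le4h$, it follows that $W\le\frac12\bar m(4h)^2$, so $\|r\|\le Ch/2$. From $\dot e=-e+r$ we get $\|e\|\le Ch/2$ and $\|\dot e\|\le Ch$. The level $2Ch$ is therefore never reached.

If $\lambda\to0$, then (5) gives $\limsup W\le\frac12\bar m\lambda_0^2$ for every $\lambda_0>0$. Hence $r$, $e$ and $\dot e$ tend to zero. ∎

### B. State Constraint Satisfaction Using Recorded Motions

Suppose that the family is stoppable with torque $b<\bar\tau-2\bar w$. Choose $\sigma\in(0,1]$ small enough for the stopping property, for Assumption 2, and for $b+2\bar w+\sigma\le\bar\tau$. Set

$$\delta=\frac{\sigma}{16\Lambda(C+A+\bar{\mathcal V})},\qquad h=\frac\delta C. \tag{6}$$

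A *cycle aimed at the state $(x,v)$* has two phases. Time is counted from its start.

*Record.* Apply the stopping policy until the first time $T\ge1$ with $\|\dot q(T)\|\le h$. Store $q$ on $[0,T]$.

*Rewind.* On $[T,2T]$, apply (4) with $\lambda=h$ and

$$p(T+s)=q(T-s)+c(s-T+1),\qquad 0\le s\le T. \tag{7}$$

Here $c(u)=0$ for $u\le0$, and for $0\le u\le1$,

$$c(u)=(3u^2-2u^3)\,(x-q(0))+(u^3-u^2)\,(v+\dot q(0)).$$

**Lemma 2.** Suppose that a cycle starts within $\delta$ of $\mathcal S$ and within $2\delta$ of $J(x,v)$. Then the state stays in $X_{\sigma/4}$, and the cycle ends within $\delta$ of $(x,v)$.

*Proof.* The recorded motion lies in $X_\sigma$. For the true plant it satisfies

$$\|\Phi(q,\dot q,\ddot q)\|=\|\tau+w\|\le b+\bar w\le\bar\tau-\bar w-\sigma .$$

By (2), its time reversal is $\sigma$-admissible for the true plant, although the controller does not know $\Phi$.

The correction $c$ is $C^1$. Its value and its first two derivatives have norm at most $20\delta$. Since $20\Lambda\delta\le\sigma/2$, inequality (3) shows that (7) is $\sigma/2$-admissible.

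At time $T$ we have $e=0$ and $\|\dot e\|=2\|\dot q(T)\|\le2h$. Lemma 1, with margin $\sigma/2$, bounds the error by $Ch=\delta\le\sigma/4$. Finally, $(p,\dot p)(2T)=(x,v)$. ∎

The complete controller starts from a state within $\delta$ of a point $\zeta_0\in\mathcal S$. By Assumption 1, there are points $\zeta_1,\dots,\zeta_N\in\mathcal S$ with

$$|\zeta_{j+1}-\zeta_j|\le\delta,\qquad \zeta_N=(q_d(0),\dot q_d(0)).$$

By repeating a point, take $N\ge2$ even. For $j=0,\dots,N-1$, the controller runs a cycle aimed at $J^{j+1}\zeta_{j+1}$.

Let $T_0$ be the time at which the last cycle ends. From then on, the controller applies (4) with $\lambda(t)=h\exp(T_0-t)$ and

$$p(t)=q_d(t-\ell(t)),\qquad \ell(t)=T_0\Big[1-\beta\Big(\frac{\delta(t-T_0)}{T_0}\Big)\Big]. \tag{8}$$

Here $\beta(u)=3u^2-2u^3$ on $[0,1]$, and $\beta(u)=1$ for $u\ge1$. Since $\ell\ge0$, no preview of the reference is needed.

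**Theorem 1.** Let Properties 1–3 and Assumption 1 hold.

(i) Suppose that Assumption 2 holds, that the family is stoppable with torque $b$, and that

$$\textbf{C1:}\qquad \bar\tau>b+2(\bar d+\bar f).$$

Then the tracking problem is feasible, and the controller (4), (6)–(8) solves it.

(ii) Conversely, suppose that the problem is feasible and that $\dot q_d$ vanishes at arbitrarily late times. Then the family is stoppable with torque $\bar\tau$.

*Proof.* (i) We claim that cycle $j$ starts within $\delta$ of $J^j\zeta_j$, which is a point of $\mathcal S$. This holds for $j=0$. If it holds for $j$, the cycle starts within $2\delta$ of $J^j\zeta_{j+1}=J(J^{j+1}\zeta_{j+1})$, and Lemma 2 gives the claim for $j+1$.

Thus the state stays in $X_{\sigma/4}$ up to the finite time $T_0\ge1$. Since $N$ is even, it is then within $\delta$ of $\zeta_N$.

The curve (8) has state $\zeta_N$ at time $T_0$. Also $|\dot\ell|\le3\delta/2$ and $|\ddot\ell|\le6\delta$, and

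$$\dot p=(1-\dot\ell)\dot q_d,\qquad \ddot p=(1-\dot\ell)^2\ddot q_d-\ddot\ell\,\dot q_d,$$

with the reference evaluated at $t-\ell(t)$. These differ from $\dot q_d$ and $\ddot q_d$ by at most $6(A+\bar{\mathcal V})\delta\le\sigma/(2\Lambda)$. By (3), $p$ is $\sigma/2$-admissible.

Apply Lemma 1 with margin $\sigma/2$ and with $\delta$ in place of $h$. The error is at most $C\delta\le\sigma/4$ and tends to zero. Since $p=q_d$ for $t\ge T_0(1+1/\delta)$, the claim follows.

(ii) A feasible policy keeps the state in some $X_\sigma$ and gives $\liminf_{t\to\infty}\|\dot q(t)\|=0$. It is therefore a stopping policy. ∎

**Corollary 1.** Let Properties 1–3 and Assumption 1 hold, let $\bar d=\bar f=0$, and let $q_d$ be constant. If $b^*$ is the infimum of the stopping torques, then the infimum of the feasible input bounds is

$$\max\Big\{b^*,\ \sup_{\mathcal P}\|G_r(q_d)\|\Big\}.$$

*Proof.* In view of Theorem 1, it remains to show that feasibility implies $\|G_r(q_d)\|\le\bar\tau$. Integrate (1) over $[t,t+1]$, using $M\ddot q=\frac{d}{dt}(M\dot q)-\dot M\dot q$. As $(q,\dot q)\to(q_d,0)$, the mean of $\tau$ tends to $G_r(q_d)$. ∎

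**Corollary 2.** Let $\mathcal P$ consist of one plant, and let Properties 1–3 and Assumptions 1–2 hold. If the ideal model $\Phi=\tau$ is stoppable with torque $\varepsilon$, then the problem is feasible for $\bar\tau>\varepsilon+\bar w$.

*Proof.* Choose $\tau'\in(\varepsilon,\bar\tau-\bar w)$ so close to $\bar\tau-\bar w$ that Assumption 2 holds for the ideal model with input bound $\tau'$. Simulate the controller of Theorem 1 on that model, starting from the measured initial state. The resulting curve converges to the reference and is admissible, with a positive margin, for the real plant. Follow it using Lemma 1. ∎

## IV. Feasibility Analysis

Condition C1 becomes explicit because stopping can be certified by an energy balance. Let

$$\mathcal S=\{(q,v):\|q\|\le Q_0,\ \|v\|\le\mathcal V_0\},\qquad E=\bar Q-Q_0,\qquad K=\tfrac12\bar m\mathcal V_0^2,$$

where $0<Q_0<\bar Q$ and $K<\frac12m\bar{\mathcal V}^2$.

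**Assumption 3.** Every plant satisfies $|P(x)-P(y)|\le\omega(\|x-y\|)$. The function $\omega$ is known, continuous, concave and nondecreasing, with $\omega(0)=0$.

Define

$$\varepsilon^*=\max\left\{\frac{K+\omega(E)}{E},\ \ \sup_{0<s\le E}\frac{K+\omega(s)-\frac12m\bar{\mathcal V}^2}{s}\right\}. \tag{9}$$

This number does not depend on $n$, on $L$, or on the Coriolis terms.

**Theorem 2.** Let $\mathcal S$ be as above.

(i) Under Properties 1–3 and Assumptions 1–3, the problem is feasible if

$$\textbf{C2:}\qquad \bar\tau>\varepsilon^*+3\bar d+2\bar f .$$

It is solved by the controller of Section III with the brake

$$\tau=-b\,\frac{\dot q}{\max\{\|\dot q\|,h\}},\qquad \varepsilon^*+\bar d<b<\bar\tau-2\bar w. \tag{10}$$

(ii) Under the same hypotheses, $\bar\tau>\varepsilon^*+\bar d+\bar f$ suffices if the plant is known.

(iii) Let $\bar\tau<\varepsilon^*+\bar d$. For every $n$, there is a frictionless plant with $G_r(0)=0$ that satisfies Assumption 3 and, for some $L$, Properties 1–3, and for which the following holds. For some initial state in $\mathcal S$ and some constant disturbance, every input with $\|\tau\|\le\bar\tau$ violates the state constraint.

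*Proof.* (i) Put $\varepsilon=b-\bar d>\varepsilon^*$ and $K_\sigma=\frac12\bar m(\mathcal V_0+\sigma)^2+b\sigma$. For small $\sigma\in(0,E/2)$,

$$K_\sigma+\omega(E-2\sigma)-\varepsilon(E-2\sigma)<0, \tag{11}$$

$$K_\sigma+\omega(s)-\varepsilon s<\tfrac12m(\bar{\mathcal V}-\sigma)^2\qquad(0\le s\le E), \tag{12}$$

because both inequalities hold at $\sigma=0$ and all terms are continuous.

It suffices to consider $h\le\sigma$. Start within $\sigma$ of $\mathcal S$, and let $s(t)=\int_0^t\|\dot q\|$. Under (10),

$$\frac{d}{dt}\Big(\tfrac12\dot q^TM\dot q+P\Big)\le-\varepsilon\|\dot q\|+bh\,\mathbf 1_{\{\|\dot q\|<h\}} .$$

Before the stopping time, the last term can be nonzero only on $[0,1]$. Hence

$$0\le\tfrac12m\|\dot q(t)\|^2\le K_\sigma+\omega(s(t))-\varepsilon s(t).$$

By (11), $s(t)$ never reaches $E-2\sigma$, so $\|q\|<\bar Q-\sigma$. By (12), $\|\dot q\|<\bar{\mathcal V}-\sigma$. The stopping time is at most $1+E/h$. The family is thus stoppable with torque $b$, and Theorem 1 applies.

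(ii) The same calculation shows that the ideal model is stoppable with any torque $\varepsilon>\varepsilon^*$. Apply Corollary 2.

(iii) Put $\varepsilon=\bar\tau-\bar d<\varepsilon^*$. By (9), one of two cases holds:

- (a) $K+\omega(s_*)-\varepsilon s_*>0$ for $s_*=E$;
- (b) $K+\omega(s_*)-\varepsilon s_*>\frac12m\bar{\mathcal V}^2$ for some $s_*\in(0,E]$.

Take $0<\nu<\min\{Q_0,s_*\}$ and a smooth probability density $\varphi$ supported in $[0,\nu]$. Define

$$P(q)=-\int\varphi(u)\,\omega\big(\max\{q_1-Q_0+u,0\}\big)\,du,\qquad M(q)=\operatorname{diag}(\mu(q_1),m,\dots,m).$$

Here $\mu$ is smooth and monotone, equals $\bar m$ for $q_1\le Q_0$, and equals $m$ for $q_1\ge Q_0+\nu$. The potential is smooth and is constant near the origin. It satisfies Assumption 3 because $\omega$ is subadditive.

Let $D(s)$ be the drop of $P$ from $q_1=Q_0$ to $q_1=Q_0+s$. On $s\ge0$, the function $D$ is concave and $D(s)\ge\omega(s)-\omega(\nu)$. Put $\psi(s)=K+D(s)-\varepsilon s$. For small $\nu$, we have $\psi(s_*)>0$ in case (a), and $\psi(s_*)>\frac12m\bar{\mathcal V}^2$ in case (b). By concavity, $\psi>0$ on $(0,s_*]$, and $\psi'(0)>0$ if $K=0$.

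Start at $q_1=Q_0$, $\dot q_1=\mathcal V_0$, with the other components zero. Let $d=(\bar d,0,\dots,0)^T$. Then $\dot q_1>0$ for small $t>0$. While this persists, the energy balance of the first coordinate gives

$$\tfrac12\mu(q_1)\dot q_1^2\ge\psi(q_1-Q_0).$$

So $q_1$ reaches $Q_0+s_*$ in finite time. This violates the position bound in case (a) and the velocity bound in case (b). ∎

*Remark 2.* Since $\mathcal S$ is convex, one can take $N\le2+2\max\{Q_0,\mathcal V_0\}/\delta$. Then $T_0\le2N(1+E/h)$. With the other data fixed, the lag in (8) vanishes after time $O(\sigma^{-3})$.

For an arm with revolute joints the potential is bounded. One may therefore take $\omega(s)=\min\{\bar gs,\Delta\}$, where $\bar g\ge\sup\|G_r\|$ and $\Delta\ge\sup P-\inf P$. For $\mathcal V_0=0$ and $E\ge\Delta/\bar g$, formula (9) becomes

$$\varepsilon^*=\max\left\{\frac{\Delta}{\bar Q-Q_0},\ \ \bar g\Big(1-\frac{m\bar{\mathcal V}^2}{2\Delta}\Big)\right\}. \tag{13}$$

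The three trade-offs considered in [1] can be read from (13).

**Case 1: Torque against position.** If $m\bar{\mathcal V}^2\ge2\Delta$, the boundary is the hyperbola $\varepsilon^*(\bar Q-Q_0)=\Delta$. Without disturbance and friction, arbitrarily weak motors can thus bring an unknown arm to a prescribed equilibrium, given enough joint travel.

**Case 2: Torque against velocity.** As $\bar{\mathcal V}\to0$, the threshold tends to the gravity bound $\bar g$. It decreases quadratically in $\bar{\mathcal V}$ until it reaches $\Delta/E$. By contrast, the torque required by the condition in [1] increases with $\bar{\mathcal V}$.

**Case 3: Position against velocity.** For an available torque $\varepsilon\in(0,\bar g)$, the requirements are

$$E>\frac{\Delta}{\varepsilon},\qquad \bar{\mathcal V}^2>\frac{2\Delta}{m}\Big(1-\frac{\varepsilon}{\bar g}\Big).$$

They form a quadrant, so in the worst case neither limit compensates for the other.

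*Remark 3.* Sharpness refers to the class described by $m$, $\bar m$ and $\omega$. The extremal plant is not a revolute arm, and a particular arm may need much less travel. A better stopping policy for it can be used directly in Theorem 1.

## V. An Example with the Largest Cost of Uncertainty

The rewind pays for the disturbance twice, because it may assist the recorded motion and then oppose the replay. The following analytical example shows that no controller can avoid this cost in general.

**Theorem 3.** Let $\bar d>0$ and $0<\eta<1/2$. There are two smooth frictionless plants with $n=2$ and the same constant inertia, limits $\bar Q$ and $\bar{\mathcal V}$, and a segment $\mathcal S$ of rest states containing a common equilibrium $(q_d,0)$, such that:

(i) the pair is stoppable with torque $(1+\eta)\bar d$;

(ii) for either plant alone, the problem is feasible with $\bar\tau=(1+\eta)\bar d$;

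(iii) for the pair, it is infeasible with $\bar\tau=(3-2\eta)\bar d$.

*Proof.* By scaling inertias and forces, take $\bar d=1$. Put $k=2-\eta$ and $\alpha=(\eta/200)^4$.

*Step 1: Construction.* Choose smooth monotone functions such that:

- $\gamma=8$ on $(-\infty,10]$ and $\gamma=0$ on $[11,\infty)$;
- $f_0=0$ on $(-\infty,\alpha/2]$ and $f_0=k$ on $[\alpha,\infty)$;
- $f_1=k$ on $(-\infty,1]$ and $f_1(3-y)=-f_1(y)$.

Let $\Gamma\ge4$ be large, depending only on $\alpha$ and $\gamma$. Set $\kappa=\eta/(60\Gamma)$ and $\bar{\mathcal V}=20$, and take $\bar Q^2>15+15/\kappa$.

Write $q=(x,y)$ and $z=\bar Q(\bar Q-x)$. The position constraint is $y^2<2z-z^2/\bar Q^2$. Therefore

$$y^2<z<\bar Q^2\ \Longrightarrow\ \|q\|<\bar Q\ \Longrightarrow\ y^2<2z. \tag{14}$$

Take $M=\operatorname{diag}(\bar Q\Gamma,1)$ and potentials with $-\nabla P_i=(-\Gamma\gamma(z),f_i(y))$ for $i=0,1$. The equations of motion are

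$$\ddot z=\gamma(z)-\frac{\tau_x+d_x}{\Gamma},\qquad \ddot y=f_i(y)+\tau_y+d_y . \tag{15}$$

Let $q_d$ be the point $z=\alpha$, $y=0$. Let $\mathcal S$ consist of the rest states with $y=0$ and $\alpha\le z\le12$.

To make $q_d$ an equilibrium, normalize $P_i(q_d)=0$ and replace $P_i$ by $\chi P_i$. The smooth function $\chi$ takes values in $[0,1]$, vanishes near $q_d$, and equals one outside the disc $B$ of radius $\nu<\alpha/(2\bar Q)$ about $q_d$. A logarithmic cutoff makes $\|q-q_d\|\,\|\nabla\chi\|$ as small as desired, so we may assume $\|P_i\nabla\chi\|\le\eta/4$. Equations (15) remain valid outside $B$.

*Step 2: Proof of (i) and (ii).* A *damped motion* is a solution with $d=0$ and $\tau=-\kappa M\dot q$. Below, $o(1)$ denotes a quantity that tends to zero, uniformly in time, with $\nu$ and the tolerances $\sigma$ and $h$.

Call a state *descending* if its total energy is at most $o(1)$ and

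$$y,\dot y=o(1),\qquad z\ge\alpha-o(1),\qquad \dot z\ge-o(1),\qquad z+\dot z/\kappa\le13+15/\kappa+o(1).$$

At such states the energies of the two plants differ by $o(1)$. All states within $\sigma$ of $\mathcal S$ are descending.

Consider a damped motion from a descending state. Its energy does not increase. Whenever it is in $B$, its speed is therefore $o(1)$ and its state is again descending. It suffices to examine an arc outside $B$ that starts, at $t=0$, from a descending state.

On such an arc, $\ddot z=\gamma(z)-\kappa\dot z$. The energy of this coordinate gives $|\dot z|\le15$, and $\exp(\kappa t)\dot z$ is nondecreasing. Moreover, $\ddot z\ge7$ where $z\le10$, and $z+\dot z/\kappa$ is constant where $z\ge11$. Hence

$$\min\{\alpha+3t^2,10\}-o(1)\le z\le14+15/\kappa .$$

For plant 0, $\ddot y=-\kappa\dot y$ near $y=0$. So $y,\dot y=o(1)$, and the state remains descending.

For plant 1, the bound $f_1\le2$ and the energy of the $y$ coordinate give $|y|\le\min\{t^2,3\}+o(1)$ and $|\dot y|\le3$. In particular, $y^2\le\min\{3t^2,9\}+o(1)$.

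In both cases $y^2\le z-\alpha+o(1)$. By (14), the motion stays in a fixed compact subset of the open state constraint set. Its torque is at most $15\kappa\Gamma+3\kappa\le\eta/2$. Since the dissipated energy is finite, $\liminf\|\dot q\|=0$. Corollary 2 now gives (ii).

For (i), follow the damped motion of plant 0 from the measured state, using (4) with input bound $1+\eta$ and $\lambda=h$. If the error reaches $2Ch$, Lemma 1 shows that the true plant is plant 1. The state at that time is descending, so we then follow the damped motion of plant 1 from it. In either case the constraints hold with a fixed margin, and $\liminf\|\dot q\|\le2Ch$. As $h$ is arbitrarily small, (i) follows.

*Step 3: Proof of (iii).* Suppose that a feasible policy exists. Run it on plant 0 from the state of $\mathcal S$ with $z=12$, under $d=(0,k/2)$. Denote the trajectory by $(z,y)$.

First, $y<\alpha$ at all times. Otherwise, switch to $d=(0,1)$ when $y$ first reaches $\alpha$. At that time $\dot y\ge0$, and afterwards $\ddot y\ge k+1-\bar\tau=\eta$. The position constraint would eventually fail.

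Next, the same trajectory and input solve the equations of plant 1 under the disturbance

$$d'=\big(0,\ k/2-\chi(f_1-f_0)\big)+(P_1-P_0)\nabla\chi .$$

Since $0\le f_1-f_0\le k$ along the trajectory, $\|d'\|\le k/2+\eta/2=1$. It is therefore also a closed-loop trajectory of plant 1.

Tracking gives $z\to\alpha$, so there is a first time $t_1$ with $z=3\alpha$. Before $t_1$ we have $|\ddot z|\le9$, and hence $t_1>1/4$. Put $Y(s)=y(t_1-s)$ for $0<s\le1/4$.

By (14), $|y(t_1)|\le\sqrt{6\alpha}$. Since $|\ddot y|\le7$,

$$y(t_1+s)+y(t_1-s)\ge2y(t_1)-7s^2 .$$

Together with $y(t_1+s)<\alpha$, this gives

$$Y(s)\ge-7s^2-6\sqrt\alpha . \tag{16}$$

Now take plant 1, use $d'$ until $t_1-s$, and switch to $d=(0,1)$. Call the new trajectory $(\tilde z,\tilde y)$. Outside $B$, both $z$ and $\tilde z$ solve $\ddot z=\gamma(z)$ up to an error of at most $4/\Gamma$. For large $\Gamma$, Gronwall's inequality gives $|\tilde z-z|\le\alpha$ until time $t_1$ or until entry into $B$. This forces $\tilde z\ge2\alpha$, so $B$ is not entered. It also gives $\tilde z(t_1)\le4\alpha$, and then (14) yields $\tilde y(t_1)\le3\sqrt\alpha$.

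On $[t_1-s,t_1]$ we have $|\tilde y-y|\le7s^2$, so $\tilde y<1$. Thus $\ddot{\tilde y}\ge k+1-\bar\tau=\eta$. Integrating twice,

$$Y(s)-sY'(s)+\tfrac12\eta s^2\le3\sqrt\alpha,\qquad\text{that is,}\qquad \Big(\frac{Y(s)}s\Big)'\ge\frac\eta2-\frac{3\sqrt\alpha}{s^2}.$$

This holds for every $s\in(0,1/4]$. Integrate it from $s_0=\alpha^{1/4}$ to $1/4$ and use (16):

$$4\alpha>4Y(1/4)\ge\frac\eta8-8s_0-\frac{9\sqrt\alpha}{s_0}=\frac\eta8-17\alpha^{1/4}=\frac{\eta}{25}.$$

This contradicts $\alpha=(\eta/200)^4$. ∎

## VI. Conclusion

For fully actuated E-L systems with exact state measurement, known inertia and smoothness bounds, and a strictly admissible reference, constrained tracking reduces to constrained stopping. The reduction needs no model, optimization or gravity domination. It costs twice the bound on disturbance and friction, and the factor two is optimal over all plant families.

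With a saturated brake, it gives the closed-form threshold (9), which is sharp in the worst case when disturbance and friction are absent. One gap remains. For unknown frictionless plants described only by the bounds of Section IV, the worst-case threshold lies between $\varepsilon^*+\bar d$ and $\varepsilon^*+3\bar d$, and its exact value is not determined here.
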